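\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\begin{center}
\textbf{On the Limits of Scale Expansion for Predictive Densities\\ under $\alpha$-divergence Loss}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}
{\small
For predicting a normal vector $Y$ with unknown mean $\theta$ under $\alpha$-divergence loss, $|\alpha|<1$, L'Moudden and Marchand showed that a plug-in density is dominated by slight expansions of its scale, provided that the estimator meets a uniform non-degeneracy condition. We study how far normality can be relaxed in this statement, among spherically symmetric, strictly unimodal densities satisfying mild regularity conditions. In every dimension, it holds for all such densities if and only if $\alpha=0$, for all the log-concave ones if and only if $\alpha\le 0$, for all bounded scale mixtures of normals if and only if $\alpha\ge 0$, and for the density proportional to $\exp(-\|y-\theta\|^p)$ if and only if $(p-1)\alpha\le 1$. Beyond this last threshold, with the mean of a large enough sample plugged in, every expansion increases the risk at every $\theta$, and a contraction dominates. For each $\alpha\neq0$, there are counterexamples arbitrarily close to the normal in total variation. Nevertheless, throughout the class and under the same condition on the estimator, a suitable mixture of the plug-in density with a wide expansion dominates.

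\medskip
\noindent{\it Keywords and phrases:} Alpha-divergence; Dominance; Exponential power; Log-concave; Plug-in; Predictive density; Scale contraction; Scale mixture of normals.
}

\section{Introduction}

Let $X\sim P_\theta$ be observed, with $\theta\in C\subset\R^d$, and suppose that we wish to predict an independent vector $Y$ with density $q(y-\theta)$, where $q$ is known. Throughout, we take $\alpha\in(-1,1)$ and set
$$\lambda=\frac{1+\alpha}{2},\qquad \beta=\frac{1-\alpha}{2}.$$
A predictive density $\hat q(\cdot;X)$ incurs the $\alpha$-divergence loss
\begin{equation}\label{loss}
L_\alpha(\theta,\hat q)=\frac{1}{\lambda\beta}\left(1-\int_{\R^d}\hat q^{\,\lambda}(y;X)\,q^{\beta}(y-\theta)\,dy\right),
\end{equation}
and its frequentist risk is $R_\alpha(\theta,\hat q)=\E_\theta L_\alpha(\theta,\hat q)$. Up to a constant factor, $L_0$ is Hellinger loss. An estimator $\hat\theta(X)$, with error $D=\hat\theta(X)-\theta$, generates the densities
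$$q_{\hat\theta,c}(y;X)=q_c\big(y-\hat\theta(X)\big),\qquad q_c(u)=c^{-d}q(u/c).$$
The choice $c=1$ is the plug-in density, those with $c>1$ are its expansions, and those with $c<1$ are its contractions.

For normal $X$ and $Y\sim N_d(\theta,\sigma_Y^2I_d)$, L'Moudden and Marchand (2018) proved that all expansions in an explicit range $1<c\le c_0$ dominate the plug-in density whenever $\inf_{\theta\in C}\E_\theta(Ze^{-(1-\alpha^2)Z/8})>0$, where $Z=\|D\|^2/\sigma_Y^2$. The function of $Z$ being averaged is positive and continuous on $(0,\infty)$ and vanishes at both ends. Their condition is therefore equivalent to the existence of $0<m_1<m_2<\infty$ and $\eta>0$ such that
\begin{equation}\label{H}
P_\theta\big(m_1\le\|D\|\le m_2\big)\ge\eta\quad\text{for all }\theta\in C.
\end{equation}
They observed that $X$ need not be normal. Their proof does require a normal $Y$, as it rests on a closed form for (\ref{loss}). One may well expect this requirement to be only technical, since uncertainty about a location seems to call for a wider density whatever its shape. To examine the matter, we give their conclusion a name.

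\begin{definition}
The density $q$ has the \emph{expansion property} for $L_\alpha$ if, for every model $(P_\theta)_{\theta\in C}$ and every estimator satisfying (\ref{H}), there exists $c_0>1$ such that $R_\alpha(\theta,q_{\hat\theta,c})<R_\alpha(\theta,q_{\hat\theta,1})$ for all $\theta\in C$ and $c\in(1,c_0]$.
\end{definition}

We work with spherically symmetric, strictly unimodal densities that are regular in the sense of Definition \ref{regular}. Our main result (Theorem \ref{main}) gives the following exact ranges, none of which depends on $d$.

\begin{center}
\begin{tabular}{ll}
The expansion property holds for & if and only if\\ \hline
all regular densities & $\alpha=0$\\
all regular log-concave densities & $\alpha\le0$\\
all bounded scale mixtures of normals & $\alpha\ge0$\\
$q(y)\propto\exp(-\|y\|^p)$, with $p>0$ given & $(p-1)\alpha\le1$
\end{tabular}
\end{center}

The normal theorem thus holds for two different reasons, one on each side of Hellinger loss: the normal density is log-concave, and it is a scale mixture of normals. The counterexamples need nothing more than a normal $X$ and $\hat\theta(X)=X$, and in each of them a contraction dominates. We also show (Theorem \ref{mixture}) that, for every regular $q$ and under (\ref{H}), an improvement is still available by moving a small amount of mass to a much wider density.

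Improvement by variance expansion goes back to Aitchison (1975) for Kullback-Leibler loss, and was developed for general estimators of a normal mean by Fourdrinier et al.\ (2011). Finite-sample results for $\alpha$-divergence and normal models also include those of Ghosh, Mergel and Datta (2008) and Maruyama, Matsuda and Ohnishi (2019). For non-normal $Y$, the closest work known to us involves other losses. Kubokawa, Marchand and Strawderman (2015) obtained dominating expansions for scale mixtures of normals under integrated $L^2$ loss. Integrated $L^1$ loss was treated by the same authors (2017) and by Bhagwat and Marchand (2023), the latter for general spherically symmetric, strictly unimodal densities with $d\ge2$. From this literature we borrow the strategy of differentiating the risk in $c$. The local calculation in Lemma \ref{local} is akin to the second-order asymptotics of Komaki (1996) and Corcuera and Giummol\`e (1999). Such a calculation can refute the expansion property, but it cannot establish it, since errors of every size must then be controlled.

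Section 2 opens with a uniform model for which the risk is explicit. Subsection 2.1 reduces the problem to the sign of one function, and Subsection 2.2 gives conditions for that sign to be positive. Subsections 2.3 and 2.4 contain the counterexamples for $\alpha>0$ and $\alpha<0$. The main result and the improvement by mixtures follow in Subsection 2.5, and an example in Subsection 2.6.

\section{Main results}

A simple case shows what may go wrong. Let $d=1$, let $X$ and $Y$ be uniform on $(\theta-1,\theta+1)$, and let $\hat\theta(X)=X$. The supports of $q_{\hat\theta,c}$ and $q(\cdot-\theta)$ overlap on an interval with expected length $2c-c^2/2$ for $c\le2$, and $2$ for $c\ge2$. Hence
$$R_\alpha(\theta,q_{\hat\theta,c})=\frac{1}{\lambda\beta}\left\{1-c^{\beta}\left(1-\frac c4\right)\right\},\qquad 0<c\le2,$$
and the risk increases for $c\ge2$. It is minimized at $c_{opt}=4(1-\alpha)/(3-\alpha)$, and it increases to the right of this point. For $\alpha>1/3$ we have $c_{opt}<1$, so that all expansions are harmful. The ratio of the plug-in risk to the optimal risk even tends to infinity as $\alpha\to1$. The reason is that losses with large $\alpha$ chiefly penalize mass placed where the true density is small, and an expansion adds to this mass when the tails fall off abruptly.

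\subsection{The slope of the loss at $c=1$}

\begin{definition}\label{regular}
A density $q(y)=e^{-V(\|y\|)}$ on $\R^d$ is \emph{regular} if $V$ is finite and continuous on $[0,\infty)$, continuously differentiable with $V'>0$ on $(0,\infty)$, and $\psi(\rho)=\rho V'(\rho)$ satisfies $\E_q\,\psi^j(\rho)<\infty$ for all $j\ge1$. Here and below, $\E_q$ is the expectation over $\rho=\|Y-\theta\|$.
\end{definition}

We also write $k(\rho)=V'(\rho)/\rho$. Exponential power densities $q(y)\propto e^{-\|y\|^p}$ are regular for all $p>0$. So is every bounded scale mixture of normals, for which $Y|v\sim N_d(\theta,vI_d)$ with $v$ random. Indeed, $\psi(\rho)=\E(\rho^2/v\,|\,\rho)$ is then a conditional expectation of a $\chi^2_d$ variable. For such mixtures, $k$ is non-increasing because $\log q$ is a convex function of $\rho^2$.

Define
\begin{align*}
F(c,\mu)&=\int q_c^\lambda(u)\,q^\beta(u+\mu)\,du,\\
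S(\mu)&=\lambda\int\big(\psi(\|u\|)-d\big)\,q^\lambda(u)\,q^\beta(u+\mu)\,du.
\end{align*}
Then $0\le F\le 1$ and
\begin{equation}\label{risk}
R_\alpha(\theta,q_{\hat\theta,c})=\frac{1-\E_\theta F(c,D)}{\lambda\beta}.
\end{equation}

\begin{lemma}\label{slope}
Let $q$ be regular.
\begin{enumerate}
\item[{\bf (a)}] $F(1,\cdot)$ is continuous, is less than $1$ away from the origin, and vanishes at infinity. If $\int q^\beta<\infty$, then $\sup_{c\ge c_1}F(c,0)<1$ for each $c_1>1$.
\item[{\bf (b)}] $S$ is bounded, continuous and spherically symmetric, with $S(0)=0$. As $c\to1$,
$$\sup_{\mu\in\R^d}\big|F(c,\mu)-F(1,\mu)-S(\mu)\log c\big|=o(|\log c|).$$
\item[{\bf (c)}] If $S(\mu)>0$ for all $\mu\ne0$, then $q$ has the expansion property for $L_\alpha$.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof.} This is deferred to the Appendix.

\medskip
To study the sign of $S$, fix $\mu\neq0$ and write, for $u\in\R^d$,
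$$w=u+\mu,\qquad s=\|u\|,\qquad t=\|w\|,\qquad W=W(s,t)=e^{-\lambda V(s)-\beta V(t)}.$$
The change of variables $u\mapsto-u-\mu$ will be called the \emph{exchange}. It preserves Lebesgue measure and the inner product $u\cdot w$, and it interchanges $s$ and $t$. Its effect on $W$ is given by
\begin{equation}\label{swap}
\frac{W(s,t)}{W(t,s)}=e^{-\alpha\{V(s)-V(t)\}}.
\end{equation}
Part {\bf (b)} of the next lemma is an elementary relative of Anderson's (1955) inequality.

\begin{lemma}\label{identities}
\begin{enumerate}
\item[{\bf (a)}] For regular $q$, we have
\begin{align}
S(\mu)&=\lambda\beta\int\big\{\psi(s)-k(t)\,u\cdot w\big\}\,W\,du,\label{S1}\\
\alpha S(\mu)&=-\lambda\beta\int T\,W\,du,\label{S2}
\end{align}
where $T=\beta\{\psi(s)-\psi(t)\}-\lambda\{k(s)-k(t)\}\,u\cdot w$. Each term in these integrals is absolutely integrable.
\item[{\bf (b)}] Let $f,g\ge0$ with $g$ non-increasing. Whenever the integrals converge absolutely,
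$$\int(\mu\cdot w)f(t)g(s)\,du\ \ge\ 0\ \ge\ \int(\mu\cdot u)f(s)g(t)\,du.$$
Both inequalities are strict if $g$ is strictly decreasing and $f$ is not almost everywhere zero.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof.} {\bf (a)} By H\"older's inequality, $W$, $\psi(s)W$ and $\psi(t)W$ are integrable. So are $V'(s)W$ and $V'(t)W$, because $V'\le\psi$ on $[1,\infty)$, $V'$ is integrable on $(0,1)$, and $W$ is bounded. The remaining terms are covered by $|k(t)\,u\cdot w|\le\psi(t)+\|\mu\|V'(t)$ and its analogue in $s$.

As a function of $u$, $W$ is continuous, and it is continuously differentiable away from two points, with integrable gradient $-\{\lambda k(s)u+\beta k(t)w\}W$. The integrals of $\operatorname{div}(uW)$ and $\operatorname{div}(\mu W)$ therefore vanish. To see this, insert a smooth cut-off $\chi(u/n)$, integrate by parts, and let $n\to\infty$ using dominated convergence. This gives
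\begin{gather}
d\int W\,du=\int\big\{\lambda\psi(s)+\beta k(t)\,u\cdot w\big\}W\,du,\label{I1}\\
\int\big[\lambda\{\psi(s)-k(s)\,u\cdot w\}-\beta\{\psi(t)-k(t)\,u\cdot w\}\big]W\,du=0.\label{I2}
\end{gather}
Substituting (\ref{I1}) in the definition of $S$ yields (\ref{S1}). Since $\lambda-\beta=\alpha$, the bracket in (\ref{I2}) equals $T+\alpha\{\psi(s)-k(t)\,u\cdot w\}$, and (\ref{S2}) follows.

{\bf (b)} In the first integral, pair $w$ with $-w$, and note that $\|w-\mu\|<\|w+\mu\|$ when $\mu\cdot w>0$. The exchange turns the second integral into the negative of the first. \qed

\subsection{Models for which expansion succeeds}

\begin{theorem}\label{positive}
Let $q$ be regular. In each of the following cases, $S(\mu)>0$ for all $\mu\neq0$, and so $q$ has the expansion property for $L_\alpha$:
\begin{enumerate}
\item[{\bf (i)}] $\alpha=0$;
\item[{\bf (ii)}] $\alpha<0$ and $\rho V'(\rho)$ is non-decreasing;
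\item[{\bf (iii)}] $\alpha>0$ and $V'(\rho)/\rho$ is non-increasing;
\item[{\bf (iv)}] $\alpha>0$, $V'(\rho)/\rho^{\alpha}$ is non-decreasing, and $V'(\rho)/\rho^{1/\alpha}$ is non-increasing.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof.} {\bf (I)} For cases (i) and (ii), use $u\cdot w=t^2-\mu\cdot w$ in (\ref{S1}), and then the exchange, to obtain
$$\frac{S(\mu)}{\lambda\beta}=\int k(t)(\mu\cdot w)W\,du+\int_{s>t}\{\psi(s)-\psi(t)\}\{W(s,t)-W(t,s)\}\,du.$$
The first integral is positive by Lemma \ref{identities}(b), with $f=ke^{-\beta V}$ and $g=e^{-\lambda V}$. By (\ref{swap}), the second is zero in case (i) and non-negative in case (ii).

\medskip
{\bf (II)} For case (iii), write $W=\omega(s)G$ with $\omega=e^{-\alpha V}$ and $G=e^{-\beta V(s)-\beta V(t)}$. The factor $G$ is invariant under the exchange. Both $\omega$ and $k$ are positive, continuous and non-increasing, and $\omega$ vanishes at infinity. Decomposing them into their level sets gives
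$$\omega(\rho)=\int_0^{\omega(0)}\I\{\rho<r_1(x)\}\,dx,\qquad k(\rho)=\int_0^{k(0+)}\I\{\rho<r_2(y)\}\,dy,$$
with $0<r_1(x)<\infty$ and $0<r_2(y)\le\infty$. Since $\psi(s)=k(s)s^2$, it suffices by (\ref{S1}) and Fubini's theorem to show that
$$J=\int_{s<r_1,\ s<r_2}s^2\,G\,du-\int_{s<r_1,\ t<r_2}(u\cdot w)\,G\,du$$
is positive for all such radii $r_1,r_2$.

Let $a=\min(r_1,r_2)$ and $b=\max(r_1,r_2)$. By the exchange, the second integral is symmetric in $(r_1,r_2)$, so we may take it over $\{s<a,\,t<b\}$. With $u\cdot w=s^2+\mu\cdot u$, we get
$$J=\int_{s<a,\ t\ge b}s^2\,G\,du+\int_{s<a,\ t<b}(-\mu\cdot u)\,G\,du.$$
The last integral is non-negative by Lemma \ref{identities}(b), with $f(\rho)=e^{-\beta V(\rho)}\I\{\rho<a\}$ and $g(\rho)=e^{-\beta V(\rho)}\I\{\rho<b\}$. Thus $J>0$ if $\{s<a,\,t\ge b\}$ has positive measure. Otherwise, the restriction $t<b$ can be removed, and $J>0$ by the strict form of the same lemma with $g=e^{-\beta V}$.

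\medskip
{\bf (III)} For case (iv), we use (\ref{S2}). The exchange reverses the sign of $T$, so that
$$\alpha S(\mu)=\lambda\beta\int_{s>t}T\,\{W(t,s)-W(s,t)\}\,du.$$
The factor in braces is positive by (\ref{swap}). It remains to show that $T>0$ for $s>t>0$. Write $s/t=e^{2x}$ and $V'(s)/V'(t)=e^{2y}$. The assumptions say that $\alpha x\le y\le x/\alpha$, which is the same as
$$|y-x|\le\frac{\beta}{\lambda}(x+y).$$
Using $|u\cdot w|\le st$, we find
\begin{align*}
T&\ge\beta\{sV'(s)-tV'(t)\}-\lambda\,|tV'(s)-sV'(t)|\\
&=2\sqrt{\psi(s)\psi(t)}\,\big\{\beta\sinh(x+y)-\lambda\sinh|y-x|\big\}.
\end{align*}
Now $0<\beta/\lambda<1$ and $x+y>0$. The strict convexity of $\sinh$ on $[0,\infty)$ gives $\sinh|y-x|<(\beta/\lambda)\sinh(x+y)$, and hence $T>0$. \qed

\begin{remark}\label{cutoff}
A cut-off point is available with one more derivative. Suppose that $\psi$ is continuously differentiable on $(0,\infty)$ and that $M=\big\{\E_q(\rho\psi'(\rho))_+^{1/\lambda}\big\}^{\lambda}$ is finite. We show in the Appendix that $q_{\hat\theta,c}$ dominates $q_{\hat\theta,1}$ whenever
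$$0<\log c<\frac{2}{\lambda M}\,\inf_{\theta\in C}\E_\theta S(D).$$
For the Student density with $\nu$ degrees of freedom, $\psi(\rho)=(\nu+d)\rho^2/(\nu+\rho^2)$ and $M\le(\nu+d)/2$.
\end{remark}

\subsection{Case $\alpha>0$: light tails}

We call a regular density \emph{smooth log-concave} if $y\mapsto V(\|y\|)$ is convex and twice continuously differentiable on $\R^d$, with polynomially bounded second derivatives. Exponential power densities with $p\ge2$ are examples. For such a density, set
\begin{equation}\label{Gamma}
\Gamma_\alpha=\E_q\big[V'(\rho)\{V'(\rho)-\alpha\rho V''(\rho)\}\big].
\end{equation}

\begin{lemma}\label{local}
Let $q$ be smooth log-concave, and let $H_\mu(\ell)=F(e^\ell,\mu)$.
\begin{enumerate}
\item[{\bf (a)}] As $\mu\to0$, $S(\mu)=\dfrac{\lambda\beta\,\Gamma_\alpha}{2d}\|\mu\|^2+o(\|\mu\|^2)$.
\item[{\bf (b)}] The functions $H_\mu$ have two continuous derivatives, bounded uniformly in $(\ell,\mu)$, and $H_0''(0)<0$. For some constant $K$ and all $(\ell,\mu)$,
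$$|H_\mu(\ell)-H_0(\ell)|+|H_\mu''(\ell)-H_0''(\ell)|\le K\|\mu\|.$$
\end{enumerate}
\end{lemma}
\noindent{\bf Proof.} This is deferred to the Appendix.

\medskip
A negative $\Gamma_\alpha$ rules out all expansions, small or large, as soon as the estimator is accurate enough.

\begin{theorem}\label{light}
Let $q$ be smooth log-concave with $\Gamma_\alpha<0$. There exists $\delta>0$, depending only on $q$ and $\alpha$, such that for any estimator and any $\theta$ with
\begin{equation}\label{accurate}
0<\E_\theta\|D\|^4\le\delta\,\E_\theta\|D\|^2<\infty,
\end{equation}
we have
$$R_\alpha(\theta,q_{\hat\theta,c})>R_\alpha(\theta,q_{\hat\theta,1})\quad\text{for all }c>1.$$
The reverse strict inequality holds for all $c<1$ close enough to $1$.
\end{theorem}
\noindent{\bf Proof.} Let $H(\ell)=\E_\theta F(e^\ell,D)$. Since $S$ is bounded, Lemma \ref{local}(a) provides $a_1,a_2>0$ such that $S(\mu)\le-a_1\|\mu\|^2+a_2\|\mu\|^4$ for all $\mu$. For $\delta<a_1/a_2$, we thus have $H'(0)=\E_\theta S(D)<0$. By (\ref{risk}), this proves the assertion about $c<1$.

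Next, fix $\ell_0>0$ such that $H_0''<0$ on $[0,\ell_0]$. A log-concave density has exponentially decaying tails, so Lemma \ref{slope}(a) gives $\sup_{\ell\ge\ell_0}H_0(\ell)<1=H_0(0)$. Condition (\ref{accurate}) and Jensen's inequality imply that $\E_\theta\|D\|^2\le\delta$. By Lemma \ref{local}(b), $H$ and $H''$ are then uniformly within $K\sqrt\delta$ of $H_0$ and $H_0''$. For small enough $\delta$, it follows that $H(\ell)<H(0)$ for all $\ell\ge\ell_0$, and that $H$ is concave on $[0,\ell_0]$. As $H'(0)<0$, we conclude that $H(\ell)<H(0)$ for all $\ell>0$. \qed

\begin{remark}\label{mean}
Condition (\ref{accurate}) holds for $\hat\theta(X)=X\sim N_d(\theta,\sigma_X^2I_d)$ when $(d+2)\sigma_X^2\le\delta$. It also holds for the mean of $n$ independent copies of $Y$ when $n$ is large, since $\E\|D\|^4/\E\|D\|^2=O(1/n)$. In both cases the law of $D$ is free of $\theta$, and (\ref{H}) is satisfied. When $\Gamma_\alpha<0$, the plug-in density therefore dominates every one of its expansions, and is itself dominated by a contraction.
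\end{remark}

The next result shows how little room there is around the normal density.

\begin{corollary}\label{nearnormal}
\begin{enumerate}
\item[{\bf (a)}] For each $\alpha>0$, there are smooth log-concave densities with $\Gamma_\alpha<0$ arbitrarily close to $N_d(0,I_d)$ in total variation.
\item[{\bf (b)}] Among smooth log-concave densities with $V'(\rho)/\rho$ non-decreasing, the normal densities are the only ones having the expansion property for all $\alpha\in(-1,1)$.
\end{enumerate}
\end{corollary}
\noindent{\bf Proof.} {\bf (a)} Take $V(\rho)=\rho^2/2+(\rho/r)^p+\text{const}$ with $p>1+1/\alpha$, and let $B=V'(\rho)-\rho\ge0$. Then
$$V'-\alpha\rho V''=(1-\alpha)\rho-\{(p-1)\alpha-1\}B.$$
Since $S(0)=0$, we have $\E_q(\rho V')=d$, and so $\E_q(\rho B)=d-\E_q\rho^2$. The Cauchy-Schwarz inequality now gives
$$\Gamma_\alpha\le d-\{(p-1)\alpha-1\}\,\E_qB^2\le d-\{(p-1)\alpha-1\}\,\frac{(d-\E_q\rho^2)^2}{\E_q\rho^2}.$$
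Let $p\to\infty$ with $r$ fixed. By dominated convergence, $q$ tends in total variation to $N_d(0,I_d)$ conditioned on the ball of radius $r$, and $\E_q\rho^2$ tends to a limit in $(0,d)$. Hence $\Gamma_\alpha\to-\infty$. It suffices to choose $r$ large, and then $p$ large.

{\bf (b)} Normal densities are covered by Theorem \ref{positive}. For any other density in the class, $\rho V''\ge V'$ with strict inequality on some interval. Expression (\ref{Gamma}) is then negative at $\alpha=1$, and hence for $\alpha$ near $1$, so that Remark \ref{mean} applies. \qed

\subsection{Case $\alpha<0$: contaminated normal densities}

For $\alpha<0$, Theorem \ref{positive} tells us that a counterexample must have a function $\psi$ that decreases somewhere. This occurs when a narrow peak sits on a wide base. For $\tau\in(0,1)$, let $q^{(\tau)}$ be the density of the mixture
$$\frac{1}{1+\tau^d}\,N_d(0,\tau^2I_d)+\frac{\tau^d}{1+\tau^d}\,N_d(0,I_d).$$
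We take an observation that is much noisier than the peak is wide. The true peak then typically lies over the base of the predictive density, whose height is reduced, on average, by a slight expansion.

\begin{theorem}\label{heavy}
Let $\alpha<0$, $X\sim N_d(\theta,I_d)$, $C=\R^d$, and $q=q^{(\tau)}$. The following hold for all small enough $\tau$.
\begin{enumerate}
\item[{\bf (a)}] For $\hat\theta(X)=X$, there exists $c_1>1$ such that, at every $\theta$, the risk of $q_{\hat\theta,c}$ is strictly larger than the plug-in risk for $c\in(1,c_1]$, and strictly smaller for $c\in[1/c_1,1)$.
\item[{\bf (b)}] For large enough $A$, the estimator $\hat\theta_A(X)=X\,\I\{\|X\|>A\}$ satisfies (\ref{H}), and no density $q_{\hat\theta_A,c}$ with $c>1$ dominates $q_{\hat\theta_A,1}$.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof.} {\bf (a)} The risks are constant in $\theta$. By Lemma \ref{slope}(b), it suffices to show that $\E S(D)<0$ for $D\sim N_d(0,I_d)$. The density $q$ is proportional to $a+b$, where
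$$a(u)=e^{-\|u\|^2/2},\qquad b(u)=\tau^{-2d}e^{-\|u\|^2/(2\tau^2)}.$$
With $\phi$ the $N_d(0,I_d)$ density, $\E S(D)$ is a positive multiple of $\int h\,(g*\phi)$, where $g=(a+b)^\beta/\int(a+b)^\beta$ and
\begin{equation}\label{h}
h=(\psi-d)(a+b)^\lambda=\frac{(\|u\|^2-d)\,a}{(a+b)^\beta}+\frac{(\|u\|^2/\tau^2-d)\,b}{(a+b)^\beta}.
\end{equation}

Let $\tau\to0$. The first term in (\ref{h}) is dominated by $(\|u\|^2+d)a^\lambda$, and tends to $(\|u\|^2-d)a^\lambda$ for $u\ne0$. The second is bounded in absolute value by $(\|u\|^2/\tau^2+d)b^\lambda$, whose integral is a constant multiple of $\tau^{-d\alpha}\to0$. Thus $h\to(\|u\|^2-d)a^\lambda$ in $L^1$.

On the other hand, $\int b^\beta$ is a constant multiple of $\tau^{d\alpha}\to\infty$, and $g\le(a^\beta+b^\beta)/\int b^\beta$. Since $b^\beta/\int b^\beta$ is the $N_d(0,\tau^2I_d/\beta)$ density, $g$ converges weakly to the point mass at $0$. Hence $g*\phi\to\phi$ pointwise and boundedly, and
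$$\int h\,(g*\phi)\ \longrightarrow\ \int(\|u\|^2-d)\,e^{-\lambda\|u\|^2/2}\,\phi(u)\,du=-\frac{d\lambda}{(1+\lambda)^{1+d/2}}<0.$$

{\bf (b)} If $A<\|X-\theta\|\le A+1$ and $(X-\theta)\cdot\theta\ge0$, then $\|X\|>A$ and $D=X-\theta$. The probability of this event is bounded below in $\theta$, which gives (\ref{H}).

As $\|\theta\|\to\infty$, we have $P_\theta(\hat\theta_A\ne X)\to0$. The loss is bounded, so by (a) each $c\in(1,c_1]$ has larger risk than $c=1$ for large $\|\theta\|$. For the remaining expansions, let $\gamma=1-\sup_{c\ge c_1}F(c,0)$, which is positive by Lemma \ref{slope}(a). Choose $A$ such that $\pi_A=P_0(\|X\|>A)<\gamma/2$. At $\theta=0$, we have $D=0$ with probability $1-\pi_A$. Therefore, for all $c\ge c_1$,
$$\E_0F(c,D)\le1-\gamma+\pi_A<1-\pi_A\le\E_0F(1,D),$$
and these expansions have larger risk at the origin. \qed

\subsection{Exact ranges of $\alpha$, and improvement by mixtures}

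The positive and negative results above meet exactly.

\begin{theorem}\label{main}
Let $d\ge1$ and $|\alpha|<1$. The expansion property for $L_\alpha$ holds
\begin{enumerate}
\item[{\bf (a)}] for all regular densities if and only if $\alpha=0$;
\item[{\bf (b)}] for all regular log-concave densities if and only if $\alpha\le0$;
\item[{\bf (c)}] for all bounded scale mixtures of normals if and only if $\alpha\ge0$;
\item[{\bf (d)}] for $q(y)\propto e^{-\|y\|^p}$, with $p>0$, if and only if $(p-1)\alpha\le1$.
\end{enumerate}
Each failure can be exhibited with $C=\R^d$, $\hat\theta(X)=X\sim N_d(\theta,\sigma_X^2I_d)$ for a suitable $\sigma_X^2$, and a dominating contraction. In {\bf (a)}, {\bf (b)} and {\bf (c)}, the density $q$ in the counterexample can be taken arbitrarily close to $N_d(0,I_d)$ in total variation.
\end{theorem}
\noindent{\bf Proof.} For {\bf (b)}, log-concavity makes $V'$, and hence $\rho V'$, non-decreasing. Cases (i) and (ii) of Theorem \ref{positive} thus cover $\alpha\le0$. For $\alpha>0$, use Corollary \ref{nearnormal}(a) and Remark \ref{mean}.

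For {\bf (c)}, $V'(\rho)/\rho$ is non-increasing, and cases (i) and (iii) cover $\alpha\ge0$. For $\alpha<0$, use Theorem \ref{heavy}(a). Dividing $X$, $Y$ and $\theta$ by $\tau$ leaves the risks unchanged, and brings $q$ within total variation distance $\tau^d$ of $N_d(0,I_d)$.

Part {\bf (a)} follows from case (i) and these two families of counterexamples.

For {\bf (d)}, we have $V'(\rho)=p\rho^{p-1}$. Cases (i) and (ii) apply when $\alpha\le0$. When $\alpha>0$, case (iii) applies for $p\le2$, and case (iv) for $2<p\le1+1/\alpha$. What remains is exactly the region $(p-1)\alpha>1$. There $p>2$ and
$$\Gamma_\alpha=\{1-(p-1)\alpha\}\,\E_q V'(\rho)^2<0,$$
so that Remark \ref{mean} applies. \qed

\medskip
L'Moudden and Marchand (2018) noted that a mixture of dominating expansions also dominates, by Jensen's inequality. That argument is of no help when no expansion dominates. A mixture with the plug-in density itself succeeds all the same, for every regular $q$ and every $\alpha$.

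\begin{theorem}\label{mixture}
Let $q$ be regular, let $|\alpha|<1$, and let $\hat\theta$ satisfy (\ref{H}). For each large enough $c$, there exists $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, the density
$$\hat q=(1-\epsilon)\,q_{\hat\theta,1}+\epsilon\,q_{\hat\theta,c}$$
satisfies $\inf_{\theta\in C}\{R_\alpha(\theta,q_{\hat\theta,1})-R_\alpha(\theta,\hat q)\}>0$.
\end{theorem}
\noindent{\bf Proof.} By Lemma \ref{slope}(a), $\gamma=1-\max\{F(1,\mu):m_1\le\|\mu\|\le m_2\}$ is positive. Set $\delta=\gamma\eta/2$, and choose $m_3\ge m_2$ such that $F(1,\mu)\le\delta$ for $\|\mu\|>m_3$. For $K\ge1$, let
$$h=\min(q_c,Kq),\qquad B(\mu)=\int\sqrt{h(u)h(u+\mu)}\,du.$$
With $q_c$ in place of $h$, this integral equals $\int\sqrt{q(u)q(u+\mu/c)}\,du$, which tends to $1$ as $c\to\infty$, uniformly for $\|\mu\|\le m_3$. Replacing $q_c$ by $h$ changes it by at most $2\|\sqrt{q_c}-\sqrt h\|_{L^2}$, which tends to $0$ as $K\to\infty$ because $q>0$. For each large $c$, we can thus fix $K$ such that $B(\mu)\ge1-\delta$ for $\|\mu\|\le m_3$. It follows that
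\begin{equation}\label{B}
B(\mu)-F(1,\mu)\ge\gamma\,\I\{m_1\le\|\mu\|\le m_2\}-\delta\quad\text{for all }\mu.
\end{equation}

Now $(1-\epsilon)q+\epsilon q_c\ge q\,(1+\epsilon\xi)$, where $\xi=h/q-1\in[-1,K]$. Also, $(1+x)^\lambda\ge1+\lambda x-x^2$ for $x\ge-1/2$. For $\epsilon\le1/2$, we obtain
\begin{multline*}
\int\{(1-\epsilon)q(u)+\epsilon q_c(u)\}^\lambda q^\beta(w)\,du-F(1,\mu)\\
\ge\lambda\epsilon\left\{\int h(u)\frac{q^\beta(w)}{q^\beta(u)}\,du-F(1,\mu)\right\}-\epsilon^2K^2.
\end{multline*}
By the exchange and the arithmetic-geometric mean inequality,
$$\int h(u)\frac{q^\beta(w)}{q^\beta(u)}\,du=\frac12\int\left\{h(u)\frac{q^\beta(w)}{q^\beta(u)}+h(w)\frac{q^\beta(u)}{q^\beta(w)}\right\}du\ge B(\mu).$$
Put $\mu=D$ and take expectations. From (\ref{B}) and (\ref{H}), we get for all $\theta\in C$
$$\lambda\beta\,\{R_\alpha(\theta,q_{\hat\theta,1})-R_\alpha(\theta,\hat q)\}\ge\lambda\epsilon\delta-\epsilon^2K^2.$$
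The result follows with $\epsilon_0=\min(1/2,\lambda\delta/K^2)$. \qed

\subsection{Examples}

\begin{example}
By Theorem \ref{positive}, a regular density with $\rho V'(\rho)$ non-decreasing and $V'(\rho)/\rho$ non-increasing has the expansion property for all $\alpha\in(-1,1)$. This covers the multivariate Student densities, including the Cauchy, the exponential power densities with $p\le2$, and the univariate logistic density, for which $V'(\rho)=\tanh(\rho/2)$.
\end{example}

\begin{example}
Let $d=1$ and $q(y)\propto e^{-y^4}$, and plug in the mean of $n$ independent copies of $Y$. For $\alpha\le1/3$, slight expansions dominate for every $n$. For each $\alpha>1/3$ and all large $n$, every expansion is worse than the plug-in density, although a mixture of the two can be better than both.

At $\alpha=1/3$ we have $\Gamma_\alpha=0$, so that the local calculation is inconclusive. Theorem \ref{positive} can be checked directly in this case. Put $\mu=3m>0$ and $u=z-m$. Then $W$ is proportional to $\exp(-z^4-12m^2z^2-8m^3z)$. With $\tilde\E$ the expectation under this density, integration by parts gives
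$$\tilde\E(4z^3+24m^2z+8m^3)=0,\qquad\tilde\E(4z^4+24m^2z^2+8m^3z)=1.$$
Consequently,
$$\frac{S(\mu)}{F(1,\mu)}=\frac23\big\{4\,\tilde\E(z-m)^4-1\big\}=24m^4+48m^3\,\tilde\E z.$$
Both $\tilde\E z$ and $\tilde\E z^3$ are negative, so the first identity yields $-m/3<\tilde\E z<0$. The ratio therefore lies between $8m^4$ and $24m^4$. Expansion still helps at the threshold, but the slope is only of fourth order in the error.
\end{example}

\section{Concluding remarks}

Among regular densities, improvement by scale expansion is universal for Hellinger loss and for no other $\alpha$-divergence with $|\alpha|<1$. It extends to all log-concave members exactly for $\alpha\le0$, and to all scale mixtures of normals exactly for $\alpha\ge0$. For $\alpha\ne0$, closeness to the normal in total variation does not suffice. Theorem \ref{mixture} shows that these failures come from keeping the shape of $q$ fixed, since under (\ref{H}) the plug-in density can always be improved by adding a wide component.

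We have not treated the endpoints $\alpha=\pm1$, nor characterized every individual density with the expansion property. In view of (\ref{Gamma}), it is natural to ask whether, for $\alpha>0$, it suffices that $V'(\rho)/\rho^{1/\alpha}$ be non-increasing. This would contain cases (iii) and (iv) of Theorem \ref{positive}, and we leave it open.

\section{Appendix}

Let $\|\cdot\|_*$ be the norm of $L^{1/\lambda}(\R^d)$. For $h$ in this space, write
$$\langle h\rangle_\mu=\int h(u)\,q^\beta(u+\mu)\,du,\qquad (U_\ell h)(u)=e^{-\lambda d\ell}h(e^{-\ell}u).$$
H\"older's inequality gives $|\langle h\rangle_\mu|\le\|h\|_*$. As a convolution of functions in dual spaces with finite exponents, $\langle h\rangle_\mu$ is continuous in $\mu$ and vanishes at infinity. The maps $U_\ell$ are isometries, $\ell\mapsto U_\ell h$ is continuous in norm, and $F(e^\ell,\mu)=\langle U_\ell q^\lambda\rangle_\mu$. For $u\ne0$,
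\begin{align*}
\partial_\ell\,U_\ell q^\lambda&=U_\ell h_1, & h_1&=\lambda(\psi-d)\,q^\lambda,\\
\partial_\ell^2\,U_\ell q^\lambda&=U_\ell h_2, & h_2&=\{\lambda^2(\psi-d)^2-\lambda\rho\psi'\}\,q^\lambda,
\end{align*}
where $\rho=\|u\|$, and the second line requires $\psi$ to be differentiable.

\subsection*{Proof of Lemma \ref{slope}}

{\bf (a)} Continuity and decay were noted above. Equality in H\"older's inequality shows that $F(c,\mu)=1$ only if $q_c=q(\cdot+\mu)$. Comparing the locations and heights of the modes, this forces $(c,\mu)=(1,0)$. The last claim follows from continuity in $c$ and the bound $F(c,0)\le c^{-\lambda d}q^\lambda(0)\int q^\beta$.

{\bf (b)} Regularity gives $\|h_1\|_*<\infty$, so that $S(\mu)=\langle h_1\rangle_\mu$ is bounded and continuous. It inherits the spherical symmetry of $q$. By Fubini's theorem,
$$F(e^\ell,\mu)-F(1,\mu)-\ell S(\mu)=\int_0^\ell\langle U_xh_1-h_1\rangle_\mu\,dx.$$
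This is at most $|\ell|\sup_{|x|\le|\ell|}\|U_xh_1-h_1\|_*=o(|\ell|)$ in absolute value. Since $F(\cdot,0)$ is maximal at $c=1$, we have $S(0)=0$.

{\bf (c)} As $S\ge0$, condition (\ref{H}) gives $\E_\theta S(D)\ge\eta\min\{S(\mu):m_1\le\|\mu\|\le m_2\}>0$ for all $\theta\in C$. The claim follows from (b) and (\ref{risk}). \qed

\subsection*{Proof of the bound in Remark \ref{cutoff}}

We have $h_2\ge-\lambda(\rho\psi')_+q^\lambda$, and the right side has norm $\lambda M$. Apply Taylor's formula with integral remainder to $(U_\ell q^\lambda)(u)$, and integrate against $q^\beta(u+\mu)$. This gives $F(e^\ell,\mu)-F(1,\mu)\ge\ell S(\mu)-\lambda M\ell^2/2$ for $\ell>0$. Taking expectations completes the proof. \qed

\subsection*{Proof of Lemma \ref{local}}

The density $q$ decays exponentially, while $V(\|y\|)$ and its first two derivatives are polynomially bounded. This justifies the differentiations and integrations by parts below. Writing $\Delta V$ for the Laplacian of $V(\|y\|)$, we will use
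\begin{equation}\label{stein}
\E_q\{(\psi-d)f\}=\E_q(\rho f'),\qquad\E_q\{(V'^2-\Delta V)f\}=\E_q(V'f'),
\end{equation}
for $f=\psi-d$ and $f=V'^2$.

{\bf (a)} The function $q^\beta$ has bounded continuous derivatives up to order two, and $h_1$ is integrable. Hence $S$ is twice continuously differentiable. Since $\Delta q^\beta=\beta\{(V'^2-\Delta V)-\lambda V'^2\}q^\beta$, (\ref{stein}) gives
\begin{align*}
\Delta S(0)&=\lambda\beta\,\E_q\big[(\psi-d)\{(V'^2-\Delta V)-\lambda V'^2\}\big]\\
&=\lambda\beta\,\E_q\big(V'\psi'-2\lambda\rho V'V''\big)=\lambda\beta\,\Gamma_\alpha,
\end{align*}
because $\psi'=V'+\rho V''$ and $2\lambda-1=\alpha$. By spherical symmetry, the gradient of $S$ vanishes at the origin, and its Hessian there is $\Delta S(0)I_d/d$. Taylor's theorem yields the claim.

{\bf (b)} Both $h_1$ and $h_2$ belong to $L^{1/\lambda}$. Thus $H_\mu'(\ell)=\langle U_\ell h_1\rangle_\mu$ and $H_\mu''(\ell)=\langle U_\ell h_2\rangle_\mu$ are continuous and uniformly bounded. By (\ref{stein}), $\E_q(\rho\psi')=\E_q(\psi-d)^2$, so that
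$$H_0''(0)=-\lambda\beta\,\E_q(\psi-d)^2<0.$$
Finally, $\|q^\beta(\cdot+\mu)-q^\beta\|_{L^{1/\beta}}\le\|\mu\|\,\|\nabla q^\beta\|_{L^{1/\beta}}$. H\"older's inequality then gives the stated bound with $K=(1+\|h_2\|_*)\,\|\nabla q^\beta\|_{L^{1/\beta}}$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Aitchison, J. (1975). Goodness of prediction fit. {\it Biometrika}, 62, 547--554.
\item Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\it Proceedings of the American Mathematical Society}, 6, 170--176.
\item Bhagwat, P. and Marchand, \'E. (2023). Predictive density estimators with integrated $L_1$ loss. {\it Journal of Multivariate Analysis}, 197.
\item Corcuera, J.M. and Giummol\`e, F. (1999). A generalized Bayes rule for prediction. {\it Scandinavian Journal of Statistics}, 26, 265--279.
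\item Fourdrinier, D., Marchand, \'E., Righi, A. and Strawderman, W.E. (2011). On improved predictive density estimation with parametric constraints. {\it Electronic Journal of Statistics}, 5, 172--191.
\item Ghosh, M., Mergel, V. and Datta, G.S. (2008). Estimation, prediction and the Stein phenomenon under divergence loss. {\it Journal of Multivariate Analysis}, 99, 1941--1961.
\item Komaki, F. (1996). On asymptotic properties of predictive distributions. {\it Biometrika}, 83, 299--313.
\item Kubokawa, T., Marchand, \'E. and Strawderman, W.E. (2015). On predictive density estimation for location families under integrated squared error loss. {\it Journal of Multivariate Analysis}, 142, 57--74.
\item Kubokawa, T., Marchand, \'E. and Strawderman, W.E. (2017). On predictive density estimation for location families under integrated absolute error loss. {\it Bernoulli}, 23, 3197--3212.
\item L'Moudden, A. and Marchand, \'E. (2018). On predictive density estimation under $\alpha$-divergence loss. arXiv:1806.02600.
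\item Maruyama, Y., Matsuda, T. and Ohnishi, T. (2019). Harmonic Bayesian prediction under $\alpha$-divergence. {\it IEEE Transactions on Information Theory}, 65, 5352--5366.
\end{list}
}

\end{document}
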